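\documentclass[10pt]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=0.75in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nt}{\mathcal{N}_{t}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of exponential stability in high-order tuners for parameter identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Le and Teel used a Matrosov theorem to prove that two continuous-time high-order tuners are uniformly globally asymptotically stable when the regressor is piecewise continuous, bounded and persistently exciting and the gains satisfy $\beta \geq 2\gamma/\mu$. We give an elementary proof under the same hypotheses. In suitable coordinates, the gain condition bounds the squared speed of the whole state by a multiple of the rate at which its squared norm decreases. One triangle inequality then gives exponential stability of both tuners, with an explicit rate. The same algebra proves the three concurrent learning theorems of Le and Teel in one computation, under their rank and gain conditions and without a uniform bound on the regressor.
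\end{abstract}

\section{Introduction}

The gradient algorithm is the basic method for estimating the parameters of a linear regression model online. For a bounded regressor, it is uniformly exponentially stable exactly when the regressor is persistently exciting \cite{morgan}, \cite{anderson}. Sufficiency has a classical explanation \cite{sondhi}, \cite{anderson}. A solution that loses little energy over a time window hardly moves, while excitation forces a nearly constant solution to lose a fixed fraction of its energy. When excitation is absent, concurrent learning replaces it with a rank condition on recorded data \cite{chowdhary}.

High-order tuners, which go back to Morse \cite{morse}, place a filter between the gradient and the estimate. We consider the two tuners of Gaudio et al.\ \cite{gaudio}. Le and Teel \cite[Thms.~1, 2]{le} proved their uniform global asymptotic stability under persistent excitation by means of the nested Matrosov theorem \cite{loria}, as a simpler alternative to the trajectory analysis in \cite[Sec.~4.6]{annaswamy}. They also introduced three concurrent learning variants and proved their stability \cite[Thms.~3--5]{le}. For discrete-time tuners, Cui and Annaswamy \cite{cui} obtained exponential convergence from a window estimate that splits into cases according to the sizes of the parameter error and the filter error.

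In this work, we observe that these two errors need not be treated separately. Under the gain condition of \cite{le}, the pair satisfies the two relations on which the classical argument for the gradient algorithm rests (Lemma~\ref{lem}), so that argument applies to the whole state. In Section~\ref{sec:PE}, this yields \cite[Thms.~1, 2]{le} under their original hypotheses, with an explicit exponential rate. The proof has no auxiliary function and no case distinction, and it invokes no stability theorem. In Section~\ref{sec:CL}, the identity in the same lemma yields \cite[Thms.~3--5]{le}. All five theorems of \cite{le} are thus recovered. The soft resets and online data selection also discussed there are not considered here.

\section{Notation and definitions}

The Euclidean norm is written $|\cdot|$, and $(z,p)$ denotes the column vector obtained by stacking $z$ and $p$. Symmetric matrices are ordered as quadratic forms. All error systems below are linear with piecewise continuous coefficients. Their solutions therefore exist for all future time and are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

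An equilibrium $x^{*}$ is uniformly globally exponentially stable (UGES) if, for some $c, \alpha > 0$, all solutions obey
$$
|x(t) - x^{*}| \leq c\, e^{-\alpha(t - t_{0})} |x(t_{0}) - x^{*}| \quad \forall t \geq t_{0} \geq 0.
$$
This property is unaffected by a constant invertible linear change of the error coordinates. It implies uniform global stability and uniform global attractivity, which together constitute uniform global asymptotic stability (UGAS).

\section{Exponential stability in high-order tuners under persistent excitation}
\label{sec:PE}

Let $\phi: \R_{\geq 0} \to \R^{n}$ be a piecewise continuous regressor, and let $y^{*}(t) = \phi^{T}(t)\theta^{*}$ be the measured output, with $\theta^{*} \in \R^{n}$ unknown.

\begin{assumption}
\label{as:PE}
For some $M, T, \delta > 0$ and every $t \geq 0$,
$$
|\phi(t)| \leq M, \qquad \int_{t}^{t+T} \phi(s)\phi^{T}(s)\,ds \geq \delta I.
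$$
\end{assumption}

Write $\tilde{\theta} \coloneqq \theta - \theta^{*}$. The loss $L_{t}(\theta) \coloneqq \frac{1}{2}(\phi^{T}\theta - y^{*})^{2}$ has gradient $\nabla L_{t}(\theta) = \phi\phi^{T}\tilde{\theta}$. Given $\beta, \gamma, \mu > 0$ and $\Nt \coloneqq 1 + \mu|\phi(t)|^{2}$, the two tuners are
\begin{align}
\dot{\theta} &= -\beta\Nt(\theta - \vartheta), & \dot{\vartheta} &= -\gamma\nabla L_{t}(\theta), \label{eq:ht} \\
\dot{\theta} &= -\beta(\theta - \vartheta), & \dot{\vartheta} &= -\gamma\nabla L_{t}(\theta)/\Nt. \label{eq:htn}
\end{align}
To treat them together, define the time-varying quantities
\begin{equation}
\label{eq:bK}
\begin{aligned}
b &\coloneqq \beta\Nt, & K &\coloneqq \gamma\phi\phi^{T} && \text{for \eqref{eq:ht}}, \\
b &\coloneqq \beta, & K &\coloneqq \gamma\phi\phi^{T}/\Nt && \text{for \eqref{eq:htn}}.
\end{aligned}
\end{equation}
If $\beta \geq 2\gamma/\mu$, then $2\gamma|\phi|^{2} \leq \beta\Nt$, so that for either tuner
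\begin{equation}
\label{eq:gain}
0 \leq 2K \leq bI.
\end{equation}
Let $z \coloneqq \vartheta - \theta^{*}$, $p \coloneqq \vartheta - \theta$ and $\xi \coloneqq (z, p)$. Then $\tilde{\theta} = z - p$, and both tuners take the form
\begin{equation}
\label{eq:g}
\dot{\xi} = -g, \qquad g \coloneqq \big(K\tilde{\theta}, \; K\tilde{\theta} + bp\big).
\end{equation}

\begin{lemma}
\label{lem}
Let $b > 0$ and $K = K^{T}$ satisfy \eqref{eq:gain}, and let $S \coloneqq \diag(K, \, bI - K)$. For every $\xi \in \R^{2n}$, the vector $g$ defined in \eqref{eq:g} satisfies
$$
\xi^{T}g = \xi^{T}S\xi, \qquad |g|^{2} \leq b\,\xi^{T}S\xi.
$$
\end{lemma}
\begin{proof}
The identity is a difference of squares:
$$
\xi^{T}g = (z + p)^{T}K(z - p) + b|p|^{2} = \xi^{T}S\xi.
$$
The eigenvalues of $K$ lie in $[0, b/2]$, so $2K^{2} \leq bK$. Since $\tilde{\theta} + 2p = z + p$,
\begin{align*}
|g|^{2} &= 2|K\tilde{\theta}|^{2} + 2b\,p^{T}K\tilde{\theta} + b^{2}|p|^{2} \\
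&\leq b\big[(\tilde{\theta} + 2p)^{T}K\tilde{\theta} + b|p|^{2}\big] = b\,\xi^{T}g,
\end{align*}
which is the inequality.
\end{proof}

\begin{theorem}
\label{thm:PE}
Let Assumption~\ref{as:PE} hold and let $\beta \geq 2\gamma/\mu$. Set
$$
\bar{b} \coloneqq \beta(1 + \mu M^{2}), \quad \eta \coloneqq \frac{\gamma\delta}{1 + \mu M^{2}}, \quad \kappa \coloneqq \frac{\eta}{(1 + \bar{b}T)^{2}}.
$$
Every solution of \eqref{eq:ht} or \eqref{eq:htn} satisfies
\begin{equation}
\label{eq:rate}
|\xi(t)| \leq e^{\kappa} e^{-\kappa(t - t_{0})/T} |\xi(t_{0})| \quad \forall t \geq t_{0} \geq 0.
\end{equation}
In particular, $(\theta^{*}, \theta^{*})$ is UGES, and hence UGAS, for both tuners.
\end{theorem}
\begin{proof}
By \eqref{eq:bK} and \eqref{eq:gain}, we have $b \leq \bar{b}$ and
\begin{equation}
\label{eq:S}
0 \leq \diag(K, K) \leq S \leq \bar{b}I.
\end{equation}
Fix $t$, and define a seminorm on continuous functions $u: [t, t+T] \to \R^{2n}$ by
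$$
\|u\|^{2} \coloneqq \int_{t}^{t+T} u^{T}(s)S(s)u(s)\,ds.
$$
By the identity in Lemma~\ref{lem}, $\frac{d}{ds}|\xi|^{2} = -2\xi^{T}S\xi$. Thus $|\xi|$ is nonincreasing, and
\begin{equation}
\label{eq:energy}
|\xi(t+T)|^{2} = |\xi(t)|^{2} - 2\|\xi\|^{2}.
\end{equation}
We compare $\xi$ with the constant function $v \coloneqq \xi(t)$. For $s \in [t, t+T]$, Cauchy--Schwarz and the inequality in Lemma~\ref{lem} give
$$
|\xi(s) - v|^{2} \leq T\int_{t}^{t+T} |\dot{\xi}(\tau)|^{2}\,d\tau \leq \bar{b}T\|\xi\|^{2},
$$
so $\|\xi - v\| \leq \bar{b}T\|\xi\|$ by the upper bound in \eqref{eq:S}. Assumption~\ref{as:PE} gives $\int_{t}^{t+T} K(s)\,ds \geq \eta I$, so the lower bound in \eqref{eq:S} and the triangle inequality yield
$$
\sqrt{\eta}\,|\xi(t)| \leq \|v\| \leq \|\xi\| + \|\xi - v\| \leq (1 + \bar{b}T)\|\xi\|.
$$
Inserting this in \eqref{eq:energy}, we obtain
\begin{equation}
\label{eq:contract}
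|\xi(t+T)|^{2} \leq (1 - 2\kappa)|\xi(t)|^{2} \leq e^{-2\kappa}|\xi(t)|^{2}.
\end{equation}
Applying \eqref{eq:contract} on consecutive windows starting from $t_{0}$, and the monotonicity of $|\xi|$ on the last incomplete window, gives \eqref{eq:rate}.
\end{proof}

Two ingredients of this proof are known. The function $|\xi|^{2}$ is, up to a constant factor, the Lyapunov function of \cite{gaudio} and \cite{le}. The comparison with a frozen state is the classical argument for the gradient algorithm (see \cite{sondhi}, \cite{anderson}, \cite[Sec.~2.5]{sastry}), and a contraction factor of the same form as in \eqref{eq:contract} is stated for that algorithm in \cite[Lemma~2]{saoud}. Our contribution is Lemma~\ref{lem}, which connects the two. It says that the linear map $\xi \mapsto g$ has a block-diagonal symmetric part and is cocoercive, that is, $|g|^{2} \leq b\,\xi^{T}g$. Cocoercivity is a familiar hypothesis on the force term of a damped second-order system \cite{attouch}. Here it holds for the entire first-order vector field.

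By comparison, the proof in \cite{le} first bounds the derivative of $|\xi|^{2}$ by completing a square. It then constructs a second function from a weighted integral of $\phi\phi^{T}$ over the infinite future, estimates that function and its derivative, and applies the Matrosov theorem. The exponential estimate comes from a further theorem on linear systems. One could avoid the Matrosov theorem by combining the two functions into a strict Lyapunov function, in the manner of \cite{malisoff}, but this retains all of those estimates and adds the choice of a weight to absorb a cross term. The closest earlier argument is the discrete-time one in \cite[Thm.~3.1]{cui}, which also works with $z$ and $p$ over a window. It estimates them separately, using three cases and two auxiliary thresholds. Lemma~\ref{lem} makes this unnecessary in continuous time, because the single form $\xi^{T}S\xi$ equals the dissipation, bounds the speed, and is persistently exciting in all $2n$ directions.

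\section{High-order tuners with concurrent learning}
\label{sec:CL}

We now drop Assumption~\ref{as:PE}, so that $\phi$ is only piecewise continuous. Given recorded samples $\phi_{k} \coloneqq \phi(t_{k})$ and $y^{*}(t_{k})$ for $k = 1, \ldots, N$, let
$$
B(\theta, \mu) \coloneqq \sum_{k=1}^{N} \frac{\phi_{k}\big(\phi_{k}^{T}\theta - y^{*}(t_{k})\big)}{1 + \mu|\phi_{k}|^{2}}.
$$
With the arguments of $B$ and $\nabla L_{t}$ omitted, the three concurrent learning tuners of \cite{le} are
\begin{align}
\dot{\theta} &= -\beta\Nt(\theta - \vartheta), & \dot{\vartheta} &= -\gamma(\nabla L_{t} + \Nt B), \label{eq:cl} \\
\dot{\theta} &= -\beta(\theta - \vartheta), & \dot{\vartheta} &= -\gamma(\nabla L_{t}/\Nt + B), \label{eq:cln} \\
\dot{\theta} &= -\beta(\theta - \vartheta), & \dot{\vartheta} &= -\gamma B. \label{eq:clB}
\end{align}
The rank condition of \cite{le} can be stated as follows.

\begin{assumption}
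\label{as:SR}
The vectors $\phi_{1}, \ldots, \phi_{N}$ span $\R^{n}$.
\end{assumption}

\begin{theorem}
\label{thm:CL}
Let Assumption~\ref{as:SR} hold and let $\beta, \gamma > 0$. If $\mu > 0$ and $\beta \geq 2\gamma/\mu$, then $(\theta^{*}, \theta^{*})$ is UGES, and hence UGAS, for \eqref{eq:cl} and \eqref{eq:cln}. For \eqref{eq:clB}, the same conclusion holds for every $\mu \geq 0$, with no relation required among the gains.
\end{theorem}
\begin{proof}
We have $\gamma B = \beta Q\tilde{\theta}$, where
$$
Q \coloneqq \frac{\gamma}{\beta}\sum_{k=1}^{N} \frac{\phi_{k}\phi_{k}^{T}}{1 + \mu|\phi_{k}|^{2}}.
$$
This matrix is positive definite, since no nonzero vector is orthogonal to every $\phi_{k}$. For \eqref{eq:cl} and \eqref{eq:cln}, take $b$ and $K$ from the first and second lines of \eqref{eq:bK}, respectively. For \eqref{eq:clB}, take $b = \beta$ and $K = 0$. For all three systems, \eqref{eq:gain} holds, $b \geq \beta$, and
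$$
\dot{\xi} = -g - b\,(Q\tilde{\theta}, \, Q\tilde{\theta}), \qquad \dot{\tilde{\theta}} = bp.
$$
Let $V \coloneqq \frac{1}{2}|\xi|^{2} + \tilde{\theta}^{T}Q\tilde{\theta}$. The identity in Lemma~\ref{lem}, followed by \eqref{eq:gain}, gives
\begin{align*}
\dot{V} &= -\xi^{T}S\xi - b(\tilde{\theta} + 2p)^{T}Q\tilde{\theta} + 2b\,p^{T}Q\tilde{\theta} \\
&= -\xi^{T}S\xi - b\,\tilde{\theta}^{T}Q\tilde{\theta} \\
&\leq -\beta\big(\tfrac{1}{2}|p|^{2} + \tilde{\theta}^{T}Q\tilde{\theta}\big).
\end{align*}
Both $V$ and the last expression in parentheses are positive definite quadratic forms in $(\tilde{\theta}, p)$ with constant coefficients. Hence $\dot{V} \leq -2\alpha V$ for some $\alpha > 0$ depending only on $\beta$ and $Q$. It follows that $V(t) \leq e^{-2\alpha(t - t_{0})}V(t_{0})$, which proves UGES.
\end{proof}

The function $V$ is that of Le and Teel, up to scaling. The saving in this section is that its derivative is computed exactly, and once for all three systems. The exact expression also removes the need for the regressor bound $M$, which is used in the proof of \cite[Thm.~4]{le}.

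\end{document}
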